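# An Exponential Law for Certifying Small Outcome-Test Bounds under Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An outcome test can bound from below the share of minority searches that occurred only because of race. The bound is computed within covariate cells and comes with a sensitivity analysis. I determine how much of a small bound any valid confidence procedure can retain. Consider $K$ cells with $m$ minority searches each, a common known White hit rate, and fixed sensitivity parameters that are not both zero. Let $\ell=\min(m,\log K)$, and let $d$ be an explicit effective degree of order $\sqrt{m\ell}$. If the sharp bound is $t$, with $1/(d\ell)\ll t\ll 1/d$, then the largest share that can be certified in the worst case is

$$t\,\exp\{-(\kappa+o(1))/(td)\}.$$

The constant $\kappa$ is explicit. The impossibility holds for every procedure, and an explicit procedure matches it. When both sensitivity parameters are zero, the retained fraction is instead at least of order $td$. The exponent keeps its order when White hit rates are unknown and vary across cells, provided they stay away from the extremes and each cell has at least $m$ White searches.

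## 1 Introduction

A sharp bound describes what unlimited data would reveal. An audit of police searches has limited data, and it divides them among the contexts in which its assumptions are supposed to hold. What the audit can report with confidence may be much smaller than the bound.

The article that prompts this one, which I cite as [S], treats the discovery of contraband as a negative control outcome. It derives a sharp lower bound on the probability of necessity, the share of minority searches that would not have occurred had the motorist been perceived as White. Its Proposition 6 relaxes the two identifying assumptions through sensitivity parameters $\eta$ and $\rho$.

Both versions of the bound apply cell by cell, and cells quickly become sparse. In the Washington data, [S] finds a median of one or two minority searches per county and year. It therefore coarsens to thirty-two cells, requires five searches per group in each, and uses the bootstrap of Fang and Santos (2019). The concern behind these choices is real. With five minority searches, a known White hit rate of one half, and no profiling, the unrelaxed plug-in bound has mean $3/8$.

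I ask how far a better procedure could go. The answer depends on whether the sensitivity parameters are exactly zero. If they are, a small bound loses at most a factor proportional to its own size. If either is positive, a small bound loses an exponential factor, and I find the exact constant in the exponent. The reason is that the sensitivity analysis replaces one innocent hit rate by an interval of innocent hit rates. Variation inside that interval can imitate evidence of profiling outside it.

Section 2 gives the model. Section 3 treats the unrelaxed benchmark and cells of fixed size. Section 4 states the exponential law, and Section 5 relates it to earlier work. All proofs are in the appendix.

## 2 Searches in Sparse Cells

There are $K$ cells of equal weight. Cell $x$ contains $m$ minority searches, of which $S_x\sim\mathrm{Bin}(m,q_x)$ recover contraband, independently across cells. The vector $\mathbf q=(q_1,\dots,q_K)$ is unrestricted. Until Section 4.2, the White hit rate is a known number $p$ common to all cells. This favors the analyst.

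The parameter $\eta$ caps the share of White searches that would not have occurred for a minority motorist. The parameter $\rho$ caps the proportional shortfall in the hit rate of always-searched minority motorists relative to always-searched White motorists. Fix $0\le\rho<1$ and $0\le\eta<\min(p,1-p)$, and put

$$q_-=\frac{(1-\rho)(p-\eta)}{1-\eta},\qquad q_+=\frac{p}{1-\eta}.$$

Proposition 6 of [S] states that the probability of necessity in cell $x$ is at least $b(q_x)$, and that this value is attained by a population satisfying the relaxed assumptions. Here

$$b(q)=s_-(q_--q)_++s_+(q-q_+)_+,\qquad s_-=\frac1{q_-},\quad s_+=\frac1{1-q_+}. \tag{1}$$

The sharp bound on the overall probability of necessity is therefore $\underline\theta(\mathbf q)=K^{-1}\sum_x b(q_x)$.

I say that $b$ has a *margin* if $0<q_-<q_+<1$. In the model above this means $(\eta,\rho)\ne(0,0)$. My results for a margin hold for arbitrary slopes $s_\pm\ge0$ that are not both zero. They thus also cover a one-sided bound that counts only lower minority hit rates, like that of Knox, Lowe and Mummolo (2020). Write $N=\{q:b(q)=0\}$ for the interval of innocent hit rates, and call $q_j$, $j\in\{-,+\}$, an *edge* if $s_j>0$.

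Fix $\alpha\in(0,1/2)$. Since the bound is attained, a lower confidence limit covers the probability of necessity in every admissible population exactly when it covers $\underline\theta$.

**Definition 1 (Certifiable share).** A possibly randomized statistic $\hat\theta$ is *honest* if $\Pr_{\mathbf q}\{\hat\theta\le\underline\theta(\mathbf q)\}\ge1-\alpha$ for every $\mathbf q$. For $0<t\le\max b$, the *certifiable share* $A(t)$ is the supremum of the $a\ge0$ for which some honest $\hat\theta$ satisfies

$$\Pr\nolimits_{\mathbf q}(\hat\theta\ge a)\ge1-\alpha\quad\text{whenever }\underline\theta(\mathbf q)\ge t.$$

Because $\alpha<1/2$, we have $A(t)\le t$. The ratio $A(t)/t$ is the fraction of the bound that survives inference.

**Definition 2 (Effective degree).** For $0\le u\le1$, let

$$I(u)=\tfrac12\{(1+u)\log(1+u)+(1-u)\log(1-u)\}.$$

The *effective degree* $d$ is the largest number in $(0,m]$ with $2mI(d/m)\le\log K$. Also put $\ell=\min(m,\log K)$.

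Thus $d\sim\sqrt{m\log K}$ when $\log K=o(m)$, and $d=m$ when $K\ge4^m$. Limits are taken along sequences of $(K,m,t)$ with $b$ and $\alpha$ fixed. The positive constants $c$ and $C$ may depend on $b$ and $\alpha$ and may change from line to line.

## 3 A Margin Changes the Problem

I begin with the unrelaxed bound. The following benchmark is a binomial version of the polynomial tradeoff known in tolerant testing (Canonne et al., 2022; Kania et al., 2025).

**Proposition 1 (No margin).** *Let $\eta=\rho=0$. If $\ell\to\infty$ and $1/(d\ell)\le t\le1/d$, then eventually $A(t)/t\ge c\,td$.*

*Proof.* See Appendix A.2. ∎

Without a margin, any dispersion of minority hit rates around $p$ is evidence of profiling. With a margin, dispersion may be innocent.

**Example 1.** Take $p=0.68$, $\eta=0$, $\rho=0.3$ and $m=2$, so that $N=[0.476,\,0.680]$. Two departments draw their cell-level minority hit rates independently, as follows.

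| Department | With probability 1/4 | With probability 3/4 | Average sharp bound |
|---|---|---|---|
| First | 0.476 | 0.680 | 0 |
| Second | 0.782 | 0.578 | 0.0797 |

Both distributions have mean $0.629$ and second moment $0.403444$. The two departments therefore produce records with the same law, however many cells are observed. The first need not profile at all. The second must profile in about eight percent of its minority searches.

No example with these parameters hides more.

**Proposition 2 (Cells of fixed size).** *Suppose $b$ has a margin, fix an even $m$, and put*

$$t_m=\max_{q\in[0,1]}\frac{b(q)}{\cosh^2\!\big(m\operatorname{arsinh}\sqrt{\operatorname{dist}(q,N)/|N|}\,\big)}.$$

*As $K\to\infty$, $A(t)$ is eventually zero for each fixed $t<t_m$, and $\liminf A(t)>0$ for each fixed $t>t_m$.*

*Proof.* See Appendix A.3. ∎

This locates the point at which profiling becomes detectable. It does not say how much can be certified beyond that point, which is the purpose of estimating a probability of necessity.

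## 4 The Exponential Law

Let $L=\max_{v>0}v/\cosh v=0.6627\ldots$, the Laplace limit. Write $\sigma(q)=\sqrt{q(1-q)}$, and define

$$\kappa=\frac{\pi L^2}{2}\max_{j\in\{-,+\}}s_j\,\sigma(q_j).$$

For the slopes in (1), this is

$$\kappa=0.6899\ldots\times\max\left\{\sqrt{\frac{1-q_-}{q_-}},\ \sqrt{\frac{q_+}{1-q_+}}\right\}.$$

The main result follows.

**Proposition 3 (Exponential law).** *Suppose $b$ has a margin. If $td\to0$ and $td\ell\to\infty$, then*

$$A(t)=t\exp\left\{-\frac{\kappa+o(1)}{td}\right\}. \tag{2}$$

*Proof.* See Appendices A.4 and A.5. ∎

No relation between $K$ and $m$ is assumed beyond these conditions. As an illustration, take $K=4^m$ and $t=m^{-3/2}$. Without a margin, the retained fraction is at least of order $m^{-1/2}$. With any fixed margin, however narrow, it is $\exp\{-(\kappa+o(1))\sqrt m\}$.

The intuition is as follows. The expectation of a statistic computed in one cell is a polynomial in $q$, and sampling noise limits its usable degree to about $d$. To be honest, the polynomial must be nonpositive on $N$. To have power, it cannot fall much below $-t$ there, since innocent cells would then cancel the evidence from the others. It must also rise steeply just outside $N$. A polynomial can do all three only by greatly overshooting $b$ farther from $N$, and honesty requires dividing by the overshoot. The smallest possible overshoot is the exponential in (2).

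The proof has two halves. One constructs a polynomial with this overshoot, and hence a procedure. That procedure is tuned to $t$, but is honest whatever the true bound. The other half produces two statistically indistinguishable departments, one whose sharp bound is at least $t$ and one whose actual share of profiled searches is at most the right side of (2).

### 4.1 The Ends of the Range

Neither condition on $t$ in Proposition 3 can be dropped.

**Proposition 4.** *Suppose $b$ has a margin. There are constants $c$ and $C$ such that, for all sufficiently large $\ell$:*

*(i) $A(t)=0$ if $t\le c/(d\ell)$;*

*(ii) $A(t)\ge t-C/d$ for every $t$.*

*Proof.* See Appendix A.6. ∎

Detection thus begins at the scale $1/(d\ell)$, while nearly all of the bound can be certified once $t\gg1/d$. Between these scales the analyst can show that profiling occurs, but can guarantee only the fraction of it given by (2).

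### 4.2 Unknown White Hit Rates

Now let the White hit rates $p_x$ be unknown and vary across cells. Suppose each cell contains at least $m$ White searches, independent of the minority searches. Fix $(\eta,\rho)\ne(0,0)$ and $h>0$, and regard $q_\pm$ as functions of $p$. Call $p$ *regular* if $q_-(p)\ge h$ and $q_+(p)\le1-h$.

Define $A^*(t)$ as in Definition 1, using the cell-specific bounds of Proposition 6 of [S]. Honesty is required for all hit rates, and power is required when every $p_x$ is regular.

**Proposition 5.** *Let $p$ be any regular value, with associated constant $\kappa(p)$. If $td\to0$ and $td\ell\to\infty$, then*

$$\kappa(p)-o(1)\ \le\ td\,\log\frac{t}{A^*(t)}\ \le\ \frac{\pi L^2}{(1-\eta)h}+o(1).$$

*Proof.* See Appendix A.7. ∎

## 5 Discussion

### 5.1 Related Work

The duality between moment matching and polynomial approximation comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The latter obtain a sharp constant for estimating the $\ell_1$ norm of bounded normal means. Vinayak et al. (2019) show that $\min(m,\sqrt{m\log K})$ is the order of the resolution with which binomial mixtures can be learned. Definition 2 refines that order to the exact degree needed for (2).

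The closest results concern tolerant testing around a single point. Canonne et al. (2022) treat discrete distributions and Kania et al. (2025) treat Gaussian means. Both find polynomial tradeoffs, up to logarithmic factors. I borrow from Canonne et al. the formulation of the dual problem as fitting a polynomial between two envelopes.

For one-sided hypotheses, Juditsky and Nemirovski (2002) show that testing positivity is nearly as hard as estimation. Propositions 2 and 4 use standard tools in that spirit. The contribution of this article is Proposition 3. I know of no earlier result showing that the certifiable amount is exponentially small, nor of one giving the constant. Its proof uses classical potential theory and Weber's equation. Eremenko and Yuditskii (2007) use related methods to approximate the sign function.

In applied work, Kline and Walters (2021) bound the prevalence of discrimination from binomial mixture moments. Lee and Weidner (2021) build treatment effect bounds from small cells, and Zeng et al. (2024) give minimax bounds for average effects with many cells.

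### 5.2 Future Work

Proposition 3 is asymptotic and worst-case. It does not provide a corrected confidence limit for the thirty-two Washington cells, and a particular department may permit more to be certified. The model also assumes equal cell sizes and a fixed margin. Unequal sizes, margins that shrink with the sample, and the exact constant in Proposition 5 are not treated here.

## 6 Conclusion

The sensitivity bound of [S] is sharp in the population, but a margin makes it much harder to certify. In the model studied here, a bound $t$ with $1/(d\ell)\ll t\ll1/d$ can be retained only up to the factor $\exp\{-(\kappa+o(1))/(td)\}$. Improving on that guarantee requires more data or restrictions on how hit rates vary across cells.

## A Proofs

### A.1 Preliminaries

**The effective degree.** The power series of $I$ gives $u^2/2\le I(u)\le u^2\log2$. Hence

$$m\ell/2\le d^2\le m\ell,\qquad d\ge\ell/\sqrt2. \tag{3}$$

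Since $I(u)=\sup_{y}(uy-\log\cosh y)$, we also have

$$e^{dy}\le\sqrt K\cosh^m y\qquad(y\ge0). \tag{4}$$

If $d<m$, equality holds in (4) at $y_*=\operatorname{artanh}(d/m)$. If $d=m$, put $y_*=\infty$. In both cases $dy_*\ge\ell/2$.

**Angles.** For a function $f$ on $[0,1]$, write $\tilde f(\phi)=f(\sin^2(\phi/2))$. This identifies polynomials with even trigonometric polynomials of the same degree. Put $\beta=\tilde b$, which is Lipschitz. For complex $\zeta$ and $z=\sin^2(\zeta/2)$,

$$|z|+|1-z|=\cosh(\operatorname{Im}\zeta). \tag{5}$$

I use Bernstein's inequalities. A trigonometric polynomial $F$ of degree at most $n$ with $|F|\le M$ on $\mathbb R$ satisfies $|F'|\le nM$ on $\mathbb R$ and $|F(\zeta)|\le Me^{n|\operatorname{Im}\zeta|}$ on $\mathbb C$.

I also use the Jackson kernel $J_D$, a normalized sixth power of $\sin(nu/2)/\sin(u/2)$ with $n$ of order $D$. It is an even, nonnegative trigonometric polynomial of degree at most $D$. It has integral one, and $\int_{-\pi}^{\pi}|u|^kJ_D(u)\,du\le CD^{-k}$ for $1\le k\le4$.

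**From polynomials to confidence limits.** Every polynomial $P$ of degree at most $m$ has a unique unbiased estimator $\hat P(S)$ based on $S\sim\mathrm{Bin}(m,q)$.

**Lemma 1.** *Suppose $\deg P\le m$ and $b-\varepsilon\le P\le\lambda b$ on $[0,1]$, with $\lambda>0$. Let $V=\max_q\operatorname{Var}_q\hat P(S)$. Then*

$$A(t)\ge\lambda^{-1}\{t-\varepsilon-2\sqrt{V/(\alpha K)}\}.$$

*If moreover $\deg P\le(1-\gamma)d$ with $0<\gamma<1$, and $\tilde P$ is $\lambda'$-Lipschitz, then*

$$A(t)\ge\lambda^{-1}\Big\{t-\varepsilon-C\lambda'\gamma^{-1}K^{-\gamma/2}\sqrt\ell/d\Big\}. \tag{6}$$

*Proof.* Put

$$\hat\theta=\lambda^{-1}\Big\{K^{-1}\sum_x\hat P(S_x)-\sqrt{V/(\alpha K)}\Big\}.$$

With probability at least $1-\alpha$, the average is within $\sqrt{V/(\alpha K)}$ of its mean, by Chebyshev's inequality. That mean lies in $[\underline\theta-\varepsilon,\lambda\underline\theta]$. This proves honesty and the first claim.

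For the second claim, fix $q=\sin^2(\phi/2)$ with $0<\phi<\pi$; the variance is zero at the endpoints. Write $\sigma=\sigma(q)$ and $P(q+\sigma w)=\sum_k c_kw^k$. Let $Y_1,\dots,Y_m$ be the individual outcomes and $e_k$ the elementary symmetric polynomials. Then

$$\hat P=\sum_kc_k\sigma^{-k}\binom mk^{-1}e_k(Y_1-q,\dots,Y_m-q),$$

and the terms are orthogonal. The beta integral and Parseval's identity give

$$\operatorname{Var}_q\hat P=\sum_{k\ge1}\frac{c_k^2}{\binom mk}=(m+1)\int_0^\infty\frac{M(u)}{(1+u)^{m+2}}\,du, \tag{7}$$

where $M(u)$ is the mean of $|P(q+\sigma w)-P(q)|^2$ on the circle $|w|^2=u$.

Write $q+\sigma w=\sin^2(\zeta/2)$ with $\zeta=\phi'+iy$ and $\phi'\in[0,\pi]$. By (5) and Cauchy–Schwarz, $\cosh^2y\le1+|w|^2$, so $|y|\le|w|$. Taking real parts in $\cos\zeta=\cos\phi-w\sin\phi$ gives

$$|\cos\phi'-\cos\phi|\le|w|\sin\phi+|w|^2/2.$$

With $\Delta=|\phi'-\phi|$, the left side equals $2\sin\frac{\phi+\phi'}2\sin\frac\Delta2$, which is at least $c\Delta(\sin\phi+\Delta)$. Thus $|\zeta-\phi|\le C|w|$.

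Integrate $\tilde P'$ from $\phi$ to $\zeta$. Bernstein's inequality and (4) yield

$$|P(q+\sigma w)-P(q)|^2\le C\lambda'^2|w|^2e^{2(1-\gamma)d|y|}\le C\lambda'^2|w|^2K^{1-\gamma}(1+|w|^2)^{(1-\gamma)m}.$$

Since $\int_0^\infty u(1+u)^{-\gamma m-2}du\le(\gamma m)^{-2}$, equation (7) gives $V\le C\lambda'^2K^{1-\gamma}/(\gamma^2m)$. Finally, $m^{-1/2}\le\sqrt\ell/d$ by (3). ∎

**From priors to impossibility.** For a probability measure $\mu$ on $[0,1]$, let $M_\mu$ be the law of $S$ when $q\sim\mu$.

**Lemma 2.** *Suppose the total variation distance between $M_\mu^{\otimes K}$ and $M_\nu^{\otimes K}$ tends to zero. Suppose also that, with probability tending to one, $\underline\theta\le a$ under $\mu^{\otimes K}$ and $\underline\theta\ge t$ under $\nu^{\otimes K}$. Then eventually $A(t)\le a$.*

*Proof.* Uniformly over honest $\hat\theta$, the event $\hat\theta>a$ has probability at most $\alpha+o(1)$ under $\mu$, and hence under $\nu$. If $A(t)>a$, some honest limit would give it probability at least $1-\alpha-o(1)$ under $\nu$. This contradicts $\alpha<1/2$. ∎

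### A.2 Proof of Proposition 1

Let $n=\lfloor d/2\rfloor-1$, and let $\phi_0$ be the angle of $p$. Define a polynomial $k$ by letting $\tilde k$ be the sum of the Fejér kernels of degree $n-1$ centered at $\pm\phi_0$. Then $k\ge0$ on $[0,1]$, $\int_0^1k\le C$, and $k\ge cd$ within distance $c/d$ of $p$.

The polynomial $Q(q)=\int_p^q(q-u)k(u)\,du$ has degree at most $d/2$. On $[0,1]$ it satisfies $|Q'|\le C$ and

$$c\min\{|q-p|,\ d(q-p)^2\}\le Q(q)\le C|q-p|.$$

Also $|q-p|\le b(q)\le C|q-p|$. For a large constant $C_1$, the polynomial $P=C_1Q/(td)$ therefore satisfies $b-t/2\le P\le Cb/(td)$.

Apply (6) with $\gamma=1/2$ and $\lambda=\lambda'=C/(td)\le C\ell$. The last term in braces is at most $C\ell^{3/2}K^{-1/4}/d=o(t)$. Hence $A(t)\ge ct^2d$. ∎

### A.3 Proof of Proposition 2

**Lemma 3.** *Let $B\subset[0,1]$ be a nondegenerate closed interval, and let $q_0\in[0,1]$ lie at distance $u|B|>0$ from it. There are priors $\mu$ on $B$ and $\nu$ on $B\cup\{q_0\}$ whose first $n$ moments agree, with*

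$$\nu(\{q_0\})=1/\cosh^2(n\operatorname{arsinh}\sqrt u).$$

*Proof.* Let $v_0,\dots,v_n$ be the extremal points of the Chebyshev polynomial $T_n$, transplanted to $B$. Lagrange interpolation gives $f(q_0)=\sum_kw_kf(v_k)$ for every polynomial $f$ of degree at most $n$. The weights alternate in sign, so $\sum w_k=1$ and $\sum|w_k|=T_n(1+2u)$. The positive weights therefore sum to

$$Z=\tfrac12\{1+T_n(1+2u)\}=\cosh^2(n\operatorname{arsinh}\sqrt u).$$

Take $\mu=Z^{-1}\sum(w_k)_+\delta_{v_k}$ and $\nu=Z^{-1}\{\delta_{q_0}+\sum(-w_k)_+\delta_{v_k}\}$. ∎

If $t<t_m$, apply Lemma 3 with $B=N$, $n=m$, and $q_0$ the maximizer defining $t_m$. Then $M_\mu=M_\nu$, $\int b\,d\mu=0$ and $\int b\,d\nu=t_m$. The law of large numbers and Lemma 2 give $A(t)=0$.

If $t>t_m$, let $T$ be $T_m$ transplanted to $N$, and put $P=t_m(T-1)/2$. On $N$ we have $-t_m\le P\le0$. Off $N$, since $m$ is even, $P+t_m=t_m(1+T)/2\ge b$. As $P$ is Lipschitz and nonpositive on $N$, it is at most $\lambda b$ for some finite $\lambda$. Lemma 1 gives $\liminf A(t)\ge(t-t_m)/\lambda$. ∎

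### A.4 Proof of Proposition 3: A Procedure

The first lemma supplies a function that is bounded to the left of zero and rises quickly to its right.

**Lemma 4.** *For each $\omega\ge1$ there is an entire function $W$ of exponential type at most one, real on $\mathbb R$, such that*

*(a) $|W(x)|\le1$ for $x\le0$;*

*(b) $|W(x)|\le C\sqrt\omega\,e^{\pi\omega}$ for all real $x$;*

*(c) $W(x)\ge\cosh\big(2\sqrt{x(2\omega-x)}\big)$ for $0\le x\le2\omega$.*

*Proof.* Put $k(u)=(1-u)^{-3/4+i\omega}(1+u)^{-3/4-i\omega}$ and

$$W(x)=\int_{-1}^1e^{ixu}k(u)\,du\Big/\int_{-1}^1k(u)\,du.$$

The denominator equals $2^{-1/2}|\Gamma(\frac14+i\omega)|^2/\Gamma(\frac12)>0$. Since $k(-u)=\overline{k(u)}$, the function $W$ is real on $\mathbb R$. There $|W|\le\Gamma(\frac14)^2/|\Gamma(\frac14+i\omega)|^2$, and Stirling's formula gives (b).

We have $\{(1-u^2)k\}'=-(u/2+2i\omega)k$, and $(1-u^2)k$ vanishes at $\pm1$. Integration by parts gives

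$$xW''+\tfrac12W'+(x-2\omega)W=0,\qquad W(0)=1.$$

Hence $y(\tau)=W(-\tau^2)$ solves $y''+4(\tau^2+2\omega)y=0$, with $y(0)=1$ and $y'(0)=0$. The quantity $y^2+y'^2/\{4(\tau^2+2\omega)\}$ is nonincreasing for $\tau\ge0$. This proves (a).

Likewise, $y(\tau)=W(\tau^2)$ solves $y''=4(2\omega-\tau^2)y$ with the same initial values. For $0\le\tau\le\sqrt x$, the coefficient is at least $4(2\omega-x)\ge0$. Comparison with the constant-coefficient equation proves (c). ∎

**Lemma 5.** *Suppose $b$ has a margin. Fix $\gamma\in(0,1)$, let $\Lambda\to\infty$ with $\Lambda=o(D)$, and put $\varepsilon=(1+\gamma)\kappa/(\Lambda D)$. There are polynomials $P$ of degree at most $(1+o(1))D$ such that $\tilde P$ is $Ce^\Lambda$-Lipschitz and*

$$b-(1+o(1))\varepsilon\le P\le Ce^\Lambda b\quad\text{on }[0,1].$$

*Proof.* Let $Z\subset[0,\pi]$ be the interval on which $\beta=0$. Each edge has an angle $\phi_j\in(0,\pi)$ and an orientation $o_j=\pm1$, with

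$$\beta(\phi_j+o_jx)\sim s_j\sigma(q_j)\,x\qquad\text{as }x\downarrow0.$$

Also $\beta\ge c\operatorname{dist}(\cdot,Z)$ on $[0,\pi]$. Put $r=\sqrt\Lambda/D$. I cover $\beta$ with two nonnegative trigonometric polynomials.

*Away from the edges.* Let $R=2J_D*(\beta-r)_+$. It is nonnegative and $C$-Lipschitz. Since $R\ge2(\beta-r)-C/D$, eventually $R\ge\beta$ wherever $\beta\ge3r$. For $\phi\in Z$,

$$(\beta(\phi-u)-r)_+\le(C|u|-r)_+\le Cu^4/r^3.$$

Thus $R\le C/(D^4r^3)=o(\varepsilon)$ on $Z$.

*Near the edges.* Fix $\delta>0$ smaller than $|Z|/2$ and than every $\phi_j$ and $\pi-\phi_j$. Take $W$ from Lemma 4 with $\omega=\Lambda/(2\pi)$, and put

$$G(x)=W(Dx/2)^2\left\{\frac{\sin(ex/\delta)}{ex/\delta}\right\}^{2\lceil\Lambda\rceil}.$$

This function has exponential type at most $D+O(\Lambda)$. On the real line it is nonnegative and at most $C\Lambda e^\Lambda$, and it is at most one for $x\le0$. For $|x|\ge\delta$,

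$$G(x)\le C\Lambda e^{-\Lambda}(\delta/x)^2. \tag{8}$$

For $0\le x\le Cr$, the second factor of $G$ is $1-O(\Lambda^2/D^2)$, and $Dx/2=o(\omega)$. Lemma 4(c) and the inequality $\cosh v\ge v/L$ give, uniformly on this range,

$$G(x)\ge(1-o(1))\frac{2\Lambda Dx}{\pi L^2}.$$

By the definitions of $\varepsilon$ and $\kappa$, eventually $\varepsilon G(x)\ge\beta(\phi_j+o_jx)$ on this range, for every edge.

Now periodize:

$$E(\phi)=\varepsilon\sum_{\text{edges }j}\ \sum_{\pm}\ \sum_{k\in\mathbb Z}G\big(o_j(\pm\phi-\phi_j+2\pi k)\big).$$

By the Paley–Wiener theorem and Poisson summation, $E$ is an even trigonometric polynomial of degree at most $D+O(\Lambda)$. It is nonnegative, and it dominates $\beta$ wherever $0<\beta\le3r$.

For $\phi\in[0,\pi]$, at most one term has an argument of modulus below $\delta$, and that argument is some $o_j(\phi-\phi_j)$. It is nonpositive when $\phi\in Z$. By (8), the other terms contribute $o(\varepsilon)$ to $E$. Therefore $E\le(1+o(1))\varepsilon$ on $Z$, and $E\le C\Lambda e^\Lambda\varepsilon$ everywhere. Bernstein's inequality shows that $E$ is $Ce^\Lambda$-Lipschitz.

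*Combination.* We have $R+E\ge\beta$. Put $\tilde P=R+E-\max_Z(R+E)$. Then $\tilde P\ge\beta-(1+o(1))\varepsilon$. Since $\tilde P\le0$ on $Z$, the Lipschitz bound gives $\tilde P\le Ce^\Lambda\operatorname{dist}(\cdot,Z)\le Ce^\Lambda\beta$ on $[0,\pi]$. ∎

To finish, fix $\gamma\in(0,1/4)$ and take

$$D=(1-2\gamma)d,\qquad\Lambda=\frac{(1+\gamma)\kappa}{(1-\gamma)\,tD},$$

so that $\varepsilon=(1-\gamma)t$. The hypotheses give $\Lambda\to\infty$ and $\Lambda=o(\ell)$. Hence $\Lambda=o(D)$ and $e^\Lambda=K^{o(1)}$.

The polynomial of Lemma 5 eventually has degree at most $(1-\gamma)d$. The last term in braces in (6) is $K^{-\gamma/2+o(1)}\sqrt\ell/d$. This is $o(t)$, because eventually $t\ge1/(d\ell)$, and $\ell\le\log K$. Thus $A(t)\ge c\gamma te^{-\Lambda}$. Letting $\gamma\downarrow0$ gives

$$\limsup\ td\,\log\{t/A(t)\}\le\kappa. \tag{9}$$

### A.5 Proof of Proposition 3: No Procedure Does Better

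The next lemma shows that no admissible polynomial rises faster at an edge than the one just constructed. I use the following theorem of Duffin and Schaeffer (1938); see also Boas (1954, Section 6.2). If $g$ is entire of exponential type at most $\tau$, and is real with $|g|\le1$ on $\mathbb R$, then $|g(w)|\le\cosh(\tau\operatorname{Im}w)$.

**Lemma 6.** *Let $\Lambda\to\infty$ with $\Lambda=o(\ell)$. Let $F$ run through a sequence of real trigonometric polynomials of degree at most $m$. Suppose that, for fixed $\delta>0$ and $C_0\ge1$,*

*(a) $|F(x)|\le1$ for $-\delta\le x\le0$;*

*(b) $|F(x)|\le C_0e^\Lambda(1+d|x|)^2$ for real $x$;*

*(c) $|F(\zeta)|\le C_0e^\Lambda\sqrt K\,(1+d|\zeta|)^2\cosh^m(\operatorname{Im}\zeta)$ for complex $\zeta$.*

*Then $\limsup F(\xi/(\Lambda d))\le\cosh\sqrt{8\xi/\pi}$ for every fixed $\xi>0$.*

*Proof. Step 1: growth off the real line.* Using the principal root, put $G(\zeta)=F(\zeta)/(1+\sqrt{d\zeta})^4$ on $\mathbb C\setminus(-\infty,0]$. The denominator has modulus at least $(1+d|\zeta|)^2$. Put $\Lambda'=\Lambda+\log C_0$.

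The function $G(\zeta)e^{id\zeta}$ is bounded and analytic in $0<\operatorname{Im}\zeta<y_*$. When $y_*=\infty$, boundedness follows from $\deg F\le m=d$. Its modulus is at most $e^{\Lambda'}$ on the real line, by (b). When $y_*<\infty$, the same bound holds on the upper boundary, by (c) and equality in (4). The Phragmén–Lindelöf principle and symmetry give

$$|G(\zeta)|\le e^{\Lambda'+d|\operatorname{Im}\zeta|}\qquad(|\operatorname{Im}\zeta|\le y_*).$$

Fix $R>1$ and put $h(z)=\log|G(\Lambda'z/d)|/\Lambda'$. Both $\Lambda'/d$ and $\Lambda'/(dy_*)$ tend to zero. So, eventually, $h$ is subharmonic on the disk $|z|<R$ slit along $[-R,0]$, it satisfies $h\le1+|\operatorname{Im}z|$ there, and its boundary values on the slit are nonpositive.

*Step 2: a harmonic majorant.* Let $u_0=2/\pi$. In the closed upper half-plane define

$$U(z)=\operatorname{Re}\int_0^z\sqrt{(u_0-u)/u}\;du,$$

with the root positive on $(0,u_0)$, and extend by $U(\bar z)=U(z)$. Then $U$ is harmonic off $(-\infty,0]\cup[u_0,\infty)$. It equals zero on the first ray and $\pi u_0/2=1$ on the second.

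At infinity in the upper half-plane, the integrand is $-i+iu_0/(2u)+O(|u|^{-2})$. Hence $U-\operatorname{Im}z$ is bounded there. Its boundary values are nonnegative, so $U\ge|\operatorname{Im}z|$.

Let $H(z)=\frac4\pi\operatorname{Re}\arctan\sqrt{z/R}$. This is the harmonic measure of the circle $|z|=R$ in the slit disk. Consider the domain $\{|z|<R\}\setminus([-R,0]\cup[u_0,R])$. The inequality $h\le U+H$ holds on both slits and on the circle, apart from the point $-R$. Since $h$ is bounded above, the maximum principle extends it to the domain. Near zero this reads

$$h(z)\le\Big(2\sqrt{u_0}+\frac4{\pi\sqrt R}\Big)\operatorname{Re}\sqrt z+O(|z|^{3/2}).$$

*Step 3: the limit at the edge.* Substitute $z=\xi/(\Lambda\Lambda')$, and note that $1+\sqrt{\xi/\Lambda}\to1$. Uniformly for complex $\xi$ in compact sets,

$$\log|F(\xi/(\Lambda d))|\le\Big(2\sqrt{u_0}+\frac4{\pi\sqrt R}\Big)\operatorname{Re}\sqrt\xi+o(1).$$

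By Montel's theorem, every subsequence of the functions $\xi\mapsto F(\xi/(\Lambda d))$ has a further subsequence converging locally uniformly to an entire function $f$, real on $\mathbb R$. As $R$ was arbitrary, $|f(\xi)|\le\exp(2\sqrt{u_0}\operatorname{Re}\sqrt\xi)$.

Thus $g(w)=f(-w^2)$ is real on $\mathbb R$ and satisfies $|g(w)|\le\exp(2\sqrt{u_0}\,|\operatorname{Im}w|)$. The Duffin–Schaeffer theorem at $w=i\sqrt\xi$ gives $f(\xi)\le\cosh(2\sqrt{u_0\xi})$ for $\xi>0$. ∎

I now construct the priors. Choose an edge attaining the maximum in $\kappa$, and call its angle $\phi_0$. Exchanging $q$ and $1-q$ if necessary, assume that $\beta$ vanishes on $[\phi_0-\delta,\phi_0]$. Then

$$\beta(\phi_0+x)\sim\frac{2\kappa}{\pi L^2}\,x\qquad(x\downarrow0). \tag{10}$$

Let $\mu_0$ be the prior whose angle $\psi\in[0,\pi]$ has density proportional to $(1+d|\psi-\phi_0|)^{-3}$. The normalizing integral lies between $c/d$ and $1/d$, so $\int b\,d\mu_0\le C/d$. On vectors indexed by $\{0,\dots,m\}$, use the dual norms

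$$\|g\|^2=\sum_kg(k)^2M_{\mu_0}(k),\qquad\|e\|_*^2=\sum_ke(k)^2/M_{\mu_0}(k).$$

**Lemma 7.** *Fix $\gamma\in(0,1)$, and let $\Lambda\to\infty$ with $\Lambda=o(\ell)$. Put*

$$t_*=\frac{(1-\gamma)\kappa}{\Lambda d},\qquad a=\frac{e^{-\Lambda}}d,\qquad\tau=\frac{e^{-\Lambda}}{\sqrt K},\qquad b_d=\min(b,1/d).$$

*Eventually there are priors $\mu,\nu$ with $\int b\,d\mu\le a$, $\int b_d\,d\nu\ge t_*$ and $\|M_\nu-M_\mu\|_*\le\tau$.*

*Proof.* Suppose there are none along a subsequence.

*Separation.* The triples $(\int b\,d\mu,\int b_d\,d\nu,M_\nu-M_\mu)$ form a compact convex set in finite dimensions. It is disjoint from the closed convex set $\{(u,v,e):u\le a,\ v\ge t_*,\ \|e\|_*\le\tau\}$. Separate the two strictly and evaluate at point masses. This yields $\lambda,\lambda_1\ge0$ and a vector $g$ such that, with $f(q)=\mathbb E_qg(S)$,

$$\lambda b(q)-\lambda_1b_d(q')+f(q')-f(q)>\lambda a-\lambda_1t_*+\tau\|g\|\qquad\text{for all }q,q'\in[0,1].$$

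Taking $q=q'\in N$ shows that $\lambda_1>0$. Normalize $\lambda_1=1$. The same choice gives $\lambda\le t_*/a$ and $\|g\|\le t_*/\tau$. The polynomial $P=f+\min_{[0,1]}(\lambda b-f)$ then satisfies

$$b_d-t_*\le P\le t_*b/a. \tag{11}$$

Define $F(\zeta)=1+2\tilde P(\phi_0+\zeta)/t_*$. By (11), $-1\le F(x)\le1+2\beta(\phi_0+x)/a$ for real $x$. So conditions (a) and (b) of Lemma 6 hold.

*Condition (c).* Write $1+2P(q)/t_*=\mathbb E_qg_1(S)$, where $g_1=c_0+2g/t_*$ for a constant $c_0$. Integrating against $\mu_0$ and using (11) gives $|c_0|\le Ce^\Lambda+2/\tau$. Hence $\|g_1\|\le Ce^\Lambda\sqrt K$.

Let $z=\sin^2((\phi_0+\zeta)/2)$, $y=\operatorname{Im}\zeta$ and $q^*=|z|/(|z|+|1-z|)$. By (5),

$$|F(\zeta)|\le\sum_k|g_1(k)|\binom mk|z|^k|1-z|^{m-k}=\cosh^m(y)\;\mathbb E_{q^*}|g_1(S)|. \tag{12}$$

The angle $\psi^*$ of $q^*$ satisfies $\cos\psi^*=\cos(\phi_0+\operatorname{Re}\zeta)/\cosh y$. Thus $|\cos\psi^*-\cos\phi_0|\le2|\zeta|$. Since $\phi_0$ is a fixed interior point, $|\psi^*-\phi_0|\le C|\zeta|$.

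Let $B$ be the interval of angles of length $1/d$ that starts at $\psi^*$ and extends toward $\pi/2$. It has $\mu_0$-mass at least $c(1+d|\zeta|)^{-3}$. For $\psi$ in its interior we have $\sin\frac{\psi+\psi^*}2\le2\sin\psi$. So, with $q=\sin^2(\psi/2)$,

$$\frac{(q-q^*)^2}{q(1-q)}=\frac{4\sin^2\frac{\psi+\psi^*}2\,\sin^2\frac{\psi-\psi^*}2}{\sin^2\psi}\le\frac4{d^2}\le\frac Cm.$$

Cauchy–Schwarz now gives

$$(\mathbb E_{q^*}|g_1|)^2\le(1+C/m)^m\,\mathbb E_qg_1^2\le C\,\mathbb E_qg_1^2.$$

Averaging over $B$ against $\mu_0$ yields $\mathbb E_{q^*}|g_1|\le C\|g_1\|(1+d|\zeta|)^{3/2}$. With (12), this proves (c).

*Contradiction.* Choose $v>0$ with $v=L\cosh v$, and put $\xi=\pi v^2/2$. Lemma 6 gives

$$\limsup F(\xi/(\Lambda d))\le\cosh2v=2v^2/L^2-1.$$

At this point $\beta=o(1/d)$, so the truncation in $b_d$ is inactive. Hence (10) and (11) give

$$\liminf F(\xi/(\Lambda d))\ge\frac{2v^2}{(1-\gamma)L^2}-1.$$

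The two inequalities are incompatible. ∎

To finish, take $\Lambda=(1-\gamma)^2\kappa/(td)$, so that $t=(1-\gamma)t_*$. With the priors of Lemma 7, put

$$\mu'=(1-e^{-\Lambda})\mu+e^{-\Lambda}\mu_0,\qquad\nu'=(1-e^{-\Lambda})\nu+e^{-\Lambda}\mu_0.$$

Since $M_{\mu'}\ge e^{-\Lambda}M_{\mu_0}$, we have $\chi^2(M_{\nu'}\|M_{\mu'})\le e^\Lambda\tau^2=e^{-\Lambda}/K$. The $\chi^2$ divergence between the $K$-fold products is at most $\exp(e^{-\Lambda})-1$, so their total variation distance tends to zero.

Under $\mu'$, the mean of $\underline\theta$ is at most $Ce^{-\Lambda}/d$. By Markov's inequality, $\underline\theta\le C\Lambda e^{-\Lambda}/d$ with probability tending to one.

Under $\nu'$, the average of $b_d(q_x)$ has mean at least $(1-e^{-\Lambda})t_*$. Because $0\le b_d\le1/d$, its variance divided by its squared mean is $O(1/(Kdt_*))=O(\Lambda/K)\to0$. Thus $\underline\theta\ge t$ with probability tending to one.

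Lemma 2 gives $A(t)\le C\Lambda e^{-\Lambda}/d=O(\Lambda^2te^{-\Lambda})$. Letting $\gamma\downarrow0$ yields $\liminf td\log\{t/A(t)\}\ge\kappa$. Together with (9), this proves Proposition 3. ∎

### A.6 Proof of Proposition 4

(i) Fix an edge $q_j$, write $\sigma=\sigma(q_j)$, and let $n=\min(m,\lceil\log K\rceil)$. Choose $c_0>0$ smaller than $|N|$, $q_j$ and $1-q_j$, with $ec_0^2/\sigma^2\le1/16$. Let $B\subset N$ be the interval of length $c_0\sqrt{n/m}$ ending at $q_j$. Apply Lemma 3 with $q_0$ at distance $|B|/n^2$ beyond the edge.

Under $\mu$, $\underline\theta=0$. Under $\nu$, the point $q_0$ has mass at least $1/\cosh^2 1$. Also $b(q_0)=s_jc_0n^{-3/2}m^{-1/2}\ge c/(d\ell)$. Thus $\underline\theta\ge c/(d\ell)$ with probability tending to one, after reducing $c$.

If $n=m$, then $M_\mu=M_\nu$. Otherwise, expand the likelihood ratio $\prod_i\{1+(q-q_j)(Y_i-q_j)/\sigma^2\}$ into terms that are orthogonal under $q_j$. The terms of order at most $n$ cancel between the priors, and all atoms lie within $|B|$ of $q_j$. Therefore

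$$\|M_\mu-M_\nu\|_1^2\le4\sum_{k>n}\binom mk\Big(\frac{|B|}\sigma\Big)^{2k}\le4\sum_{k>n}16^{-k}\le16^{-n}.$$

Since $K4^{-n}\to0$, Lemma 2 gives the claim.

(ii) The convolution $J_{d/2}*\beta$ is $C$-Lipschitz and differs from $\beta$ by at most $C_1/d$ for some constant $C_1$. Apply (6) to $\tilde P=J_{d/2}*\beta-C_1/d$, with $\lambda=1$, $\gamma=1/2$ and $\varepsilon=2C_1/d$. ∎

### A.7 Proof of Proposition 5

For the left inequality, restrict attention to $p_x\equiv p$. An analyst who knows $p$ can simulate the White searches, so $A^*(t)\le A(t)$. Proposition 3 applies.

For the right inequality, put $\delta_x^-=q_-(p_x)-q_x$ and $\delta_x^+=q_x-q_+(p_x)$. The sharp bound in cell $x$ is always at least each of $(\delta_x^\pm)_+$. For regular $p_x$, it is at most their sum divided by $h$.

Pair each minority outcome $Y^1$ with a distinct White outcome $Y^0$ from the same cell. Since $q_\pm$ are affine functions of $p$, the variables

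$$Z^-=q_-(Y^0)-Y^1,\qquad Z^+=Y^1-q_+(Y^0)$$

have means $\delta_x^\pm$. Both have modulus at most $1/(1-\eta)$. For either sign, replace each pair by a coin with success probability $\{1+(1-\eta)Z^\pm\}/2$. This produces the binomial model of Section 2, with $q'_x=\{1+(1-\eta)\delta_x^\pm\}/2$ and

$$(\delta_x^\pm)_+=\frac2{1-\eta}\Big(q'_x-\frac12\Big)_+.$$

This one-sided function has a margin, and its constant is $\pi L^2/\{2(1-\eta)\}$.

For each sign, apply Proposition 3 with error probability $\alpha/2$ and target $ht/2$, and report the larger of the two limits. The result is honest by the union bound. If all $p_x$ are regular and the sharp bound is at least $t$, then one of the two averages $K^{-1}\sum_x(\delta_x^\pm)_+$ is at least $ht/2$. With probability at least $1-\alpha$, the reported limit is then at least

$$\frac{ht}2\exp\left\{-\frac{\pi L^2+o(1)}{(1-\eta)\,h\,td}\right\}.\qquad∎$$

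## References

[S] The source manuscript, on a nonparametric causal framework for outcome tests and sharp bounds on the probability of necessity. The copy I worked from gives no title or author.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*. arXiv:2106.13414.

Duffin, R. J. and Schaeffer, A. C. (1938). On some inequalities of S. Bernstein and W. Markoff for derivatives of polynomials. *Bulletin of the American Mathematical Society* 44.

Eremenko, A. and Yuditskii, P. (2007). Uniform approximation of sgn x by polynomials and entire functions. *Journal d'Analyse Mathématique* 101.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Review of Economic Studies* 86.

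Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics* 30.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Kline, P. and Walters, C. (2021). Reasonable doubt: Experimental detection of job-level employment discrimination. *Econometrica* 89.

Knox, D., Lowe, W. and Mummolo, J. (2020). Administrative records mask racially biased policing. *American Political Science Review* 114.

Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

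Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
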